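# Nonparametric Identification of Survival Probability from Fixed Visits When Censoring Depends on the Current Value of a Scalar Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many studies record a marker at a few fixed visits and record event and censoring times exactly. Weighted and sequentially doubly robust estimators for such data assume that censoring depends on the marker only through its recorded values. We instead let the event and censoring hazards be arbitrary bounded measurable functions of time and of the current, unrecorded value, and prove that the survival curve is identified up to the last visit. The marker must be a scalar diffusion with full support. Between visits, on an unknown monotone scale, its volatility must be constant, and its drift must be linear with constant slope up to an unknown smooth time-varying term that vanishes in the tails. Two visits suffice. The proof gives a determinant formula for the effect of conditioning on the marker between visits. Identification fails if censoring times are grouped by visit, if the closing visit is removed, or if the volatility varies freely in time. For one window with known scale, volatility and linear drift, we also show that regular linear families of coefficients are estimable at rate $n^{-1/2}$, whereas the minimax risk over a Lipschitz class lies between two negative powers of $\log n$.

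## 1 Introduction

A participant's decision to leave a study may depend on a marker that also predicts the event of interest. In a vaccine trial, for example, immunity may bear both on the risk of disease and on the decision to seek vaccination elsewhere. The marker changes continuously, but it is measured only at scheduled visits. Its value when the participant leaves is never seen.

Qiu, Carone, Luedtke and Gilbert (2025) develop sequentially doubly robust estimators for data with fixed visits and continuous event and censoring times. Like other methods based on coarsening at random (van der Laan and Robins, 2003), theirs requires the recorded history to explain censoring until the next visit. This does not follow from ignorability given the current marker. Zhang, Joffe and Small (2011) analyze the corresponding gap for structural nested models, and Sun and Crawford (2023) compute the resulting bias in linear diffusion models. The bias persists however many participants are enrolled.

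Existing remedies restrict the hazards or use more data. Joint models typically specify Gaussian marker dynamics and a parametric link to the hazard (Woodbury and Manton, 1977; Henderson, Diggle and Dobson, 2000). Identification theorems for dependent competing risks use proportional hazards structure (Heckman and Honoré, 1989). Other approaches trace participants after dropout (Lawless and Cook, 2019), model the visit and disease processes jointly (Cook and Lawless, 2021), or use proxies (Ying, 2022). Aue, Hörmann and Ofner (2026) treat sparsely sampled Gauss–Markov processes with dropout. Nonparametric theory for diffusions sampled at a fixed spacing uses time-homogeneous coefficients (Gobet, Hoffmann and Reiß, 2004; Nickl, 2024).

In this paper, we show that fixed visits and exact times identify the survival curve with no model for either hazard beyond boundedness, provided that the marker is a scalar diffusion satisfying Conditions 2 and 3. Both hazards and the drift may vary with time between visits. The main step constructs, from the observed law alone, signed weights on the initial marker value under which the at-risk population concentrates at a chosen marker value at a chosen time. The weights thus imitate a visit that never took place.

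The construction also shows that the initial-to-final map of the heat equation on the line determines a bounded measurable time-dependent potential up to a function of time. The closest results known to us concern two or more space dimensions, with boundary data or rapidly decaying potentials (Isakov, 1991; Caro and Ruiz, 2024), or inverse scattering for decaying potentials on the line (Wickerhauser, 1987; Grinevich, 1997). Our argument needs no decay, smallness or continuity of the potential. It uses the non-colliding processes of Karlin and McGregor (1959) and Dyson (1962).

## 2 Problem setup

Visits occur at fixed times $0=t_1<\dots<t_K$, with $K\ge2$. Let $W$ denote baseline covariates of any dimension, and let $L_t$ be a marker with values in an open interval $\mathcal I$. Let $T$ and $C$ be the event and censoring times, $X=T\wedge C$, and $\Delta=1(T\le C)$. An observation $O$ consists of $W$, the value $L_{t_k}$ at each visit with $X>t_k$, and $(X,\Delta)$ if $X\le t_K$. We observe $n$ independent copies of $O$.

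For a visit index $\varsigma$ and a time $\tau\in(t_\varsigma,t_K]$, the estimands are
$$\beta(w,l)=P(T>\tau\mid T>t_\varsigma,\,W=w,\,L_{t_\varsigma}=l),\qquad \alpha=P(T>\tau).$$
A quantity is *identified* if any two models that satisfy our conditions and give the same law of $O$ give it the same value, almost surely in the case of conditional quantities.

We write $\mathrm C$ and $\mathrm c$ for positive constants, $a\lesssim b$ for $a\le \mathrm Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. The letter $B$ denotes standard Brownian motion.

## 3 Motivating example

Take visits at $0$ and $1$, and let $L_t=L_0+B_{\vartheta(t)}$ for a smooth increasing function $\vartheta$ with $\vartheta(0)=0$. The process $U_t=e^{\vartheta(t)/2}\cos L_t$ is a bounded martingale. For small $\epsilon$, let the event hazard be $1-\epsilon U_t$ and the censoring hazard be $1+\epsilon U_t$.

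The total hazard is $2$. Given $L_0=x$, the subdensities of an observed event and an observed censoring at $t$ are therefore
$$e^{-2t}(1-\epsilon\cos x)\quad\text{and}\quad e^{-2t}(1+\epsilon\cos x),\tag{1}$$
and $L_1\sim N(x,\vartheta(1))$ among those at risk at time $1$. The G-computation formula based on recorded values gives $e^{-1+\epsilon\cos x}$ for survival to time $1$. The true value is
$$e^{-1}\,\mathbb E_x\exp\Big(\epsilon\int_0^1U_t\,dt\Big)=e^{-1+\epsilon\cos x}\Big\{1+\epsilon^2\int_0^1(1-t)\operatorname{Var}_x(U_t)\,dt+O(\epsilon^3)\Big\}.\tag{2}$$
Here $\operatorname{Var}_x(U_t)=\int_0^{\vartheta(t)}e^u\,\mathbb E\sin^2(x+B_u)\,du$ is positive and strictly increasing in $\vartheta(t)$. An estimator of the G-computation functional is thus inconsistent for the survival probability, even if all its nuisance functions are known.

## 4 Identification formulas

**Condition 1 (Current-value hazards).** Given $W$ and the marker path, $T$ and $C$ are independent with hazards $\lambda(t,L_t,W)$ and $c(t,L_t,W)$. The functions $\lambda$ and $c$ are nonnegative, bounded and measurable.

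**Condition 2 (Diffusion marker).** On each window $[t_k,t_{k+1}]$ there is an increasing homeomorphism $\Phi:\mathcal I\to\mathbb R$ such that $R_t=\Phi(L_t)$ solves
$$dR_t=\{m(t)-\gamma R_t+\partial_x\bar\varphi(t,R_t)\}\,dt+\sigma\,dB_t,$$
with $B$ independent of $(W,L_0)$. Here $\gamma\in\mathbb R$ and $\sigma>0$ are constants and $m$ is continuous. The functions $\bar\varphi$, $\partial_t\bar\varphi$, $(1+|x|)\partial_x\bar\varphi$ and $\partial_x^2\bar\varphi$ are bounded and continuous. All of $\Phi,m,\gamma,\sigma,\bar\varphi$ are unknown and may depend on $W$ and on the window.

**Condition 3 (Full support).** Given $W$, the law of $L_0$ charges every open subinterval of $\mathcal I$.

The path is continued after $T$ only as a mathematical convenience. Condition 2 permits any smooth time-varying drift on a bounded range of values, and the unknown scale $\Phi$ permits state-dependent volatility. Our model and that of Qiu et al. (2025) are not nested, since they allow unrestricted dynamics and direct dependence on past recorded values.

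**Theorem 1 (Identification).** *Under Conditions 1–3, $\beta$ and $\alpha$ are identified for every $\varsigma<K$ and $\tau\in(t_\varsigma,t_K]$.*

The proof conditions on $W$ and treats one window at a time. An identified change of scale and clock puts the window in *standard form*. This means that the visits are at $0$ and $1$, the marker $Z$ solves $dZ_t=b(t,Z_t)\,dt+dB_t$ with $b=\partial_x\varphi$, and, for some $M$,
$$|\varphi|,\ |\partial_t\varphi|,\ (1+|x|)|\partial_x\varphi|,\ |\partial_x^2\varphi|\le M,\qquad 0\le c,\lambda\le M,\tag{3}$$
with these derivatives continuous. In standard form, the proof identifies $b$, $c$ and $\lambda$ almost everywhere.

Define $P_{t,t'}g(x)=\mathbb E[1(X>t')g(Z_{t'})\mid X>t,Z_t=x]$. The observed law determines $P_{0,1}$. For $0<t<1$, it reveals $P_{0,t}g$ directly only for special $g$. For example, $P_{0,t}1$ is the probability of being at risk at $t$, and $P_{0,t}c(t,\cdot)$ is the subdensity of censoring at $t$.

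Fix a point $(t,x)$ and an integer $N$. Put
$$\rho=(N+\tfrac12)^{1/2},\quad \kappa=N^{1/5},\quad v=\frac{\rho+\kappa}{\sqrt{1+t}},\quad a=x+(\kappa-\rho)\sqrt{1+t}.\tag{4}$$
For a function $F$ of the initial marker value, let $\mu_i(F)=\int z^ie^{-(z-a)^2/2}F(z)\,dz$. With $f_j(z)=z^je^{-vz}$, define
$$D_N(F)=\det\big[\,\mu_i(P_{0,1}f_0),\ \dots,\ \mu_i(P_{0,1}f_{N-1}),\ \mu_i(F)\,\big]_{i=0}^{N}.$$
This functional integrates $F$ against a signed weight that depends only on the observed law. Let
$$\mathcal R_N=[N^{-1/100},\,1-N^{-1/100}]\times[-N^{1/100},\,N^{1/100}].$$

**Theorem 2 (Determinant formula).** *Consider a model in standard form, and let $\ell\ge0$. There are $N_0$ and $\mathrm C$, depending only on $(M,\ell)$, such that the following holds for $N\ge N_0$ and $(t,x)\in\mathcal R_N$. We have $D_N(P_{0,t}1)\ge e^{-\mathrm CN^2\log N}$, and there is a signed measure $\pi$ of total mass one such that*
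$$\frac{D_N(P_{0,t}g)}{D_N(P_{0,t}1)}=\int g\,d\pi\tag{5}$$
*for every measurable $g$ with $|g(z)|\lesssim e^{\ell|z|}$. Moreover, $\pi=\pi^0+\pi^1$, where $\pi^0$ is nonnegative and supported in $[x,x+15N^{-1/10}]$, and*
$$\int e^{\ell|z-x|}\,|\pi^1|(dz)\le\exp(-N^{1/10}/20).$$
*In particular, for fixed $(t,x)\in(0,1)\times\mathbb R$, the ratio in (5) tends to $g(x)$ whenever $g$ is bounded and continuous at $x$.*

Thus, wherever the censoring hazard is continuous in the marker,
$$c(t,x)=\lim_{N\to\infty}\frac{D_N\{P_{0,t}c(t,\cdot)\}}{D_N(P_{0,t}1)},$$
and likewise for $\lambda$. This is the usual ratio of a subdensity to an at-risk probability, computed after reweighting the initial marker value.

Exit times are not needed for the following consequence.

**Corollary 1 (Potential of the heat equation).** *Let $q,q'$ be bounded measurable real functions on $[0,1]\times\mathbb R$. Suppose that the expectation $\mathbb E[\exp\{-\int_0^1q(t,x+B_t)\,dt\}f(x+B_1)]$ is unchanged when $q$ is replaced by $q'$, for all $x$ and all bounded measurable $f$. Then $q-q'$ equals almost everywhere a function of $t$ alone, with integral zero.*

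For survival probabilities, both kinds of data are needed, as is a restriction on how volatility changes with time.

**Proposition 1 (Failure of identification).** *Let $K=2$ and $\tau=t_2$. Then $\alpha$ is not identified after any one of the following changes:*

1. *it is recorded whether censoring occurred in the window, but not when;*
2. *the marker is not measured at $t_2$;*
3. *the constant $\sigma$ in Condition 2 is replaced by an unknown smooth positive function of time.*

**Remark 1.** Theorem 1 also holds when each measurement has an independent additive error whose law is known and has a nonvanishing characteristic function. Given $W$, restrict attention to a fixed number of attended visits and any set of values of $(X,\Delta)$. The noisy measurements then have the convolution of the error law with the subprobability law of the true values. Fourier inversion recovers the law of $O$.

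## 5 Estimation of conditional and marginal survival probabilities

This section concerns one window in standard form, with no covariates $W$ and with $\tau=1$. The scale, volatility and linear part of the drift are therefore known. We assume that $Z_0$ has a positive density $p_0$, which may be unknown.

Identification by itself does not exclude singular information. The next result does.

**Theorem 3 (Positive information).** *Suppose that, for $\epsilon$ near zero, $(\varphi+\epsilon\dot\varphi,\,c+\epsilon\dot c,\,\lambda+\epsilon\dot\lambda)$ is in standard form with hazards bounded away from zero. If the Fisher information of $O$ for $\epsilon$ vanishes at $0$, then $\partial_x\dot\varphi=\dot c=\dot\lambda=0$ almost everywhere.*

*Consequently, consider a finite-dimensional affine family of triples $(\varphi,c,\lambda)$ over a compact parameter set, in standard form and with hazards uniformly bounded away from zero. If its directions $(\partial_x\dot\varphi,\dot c,\dot\lambda)$ are linearly independent modulo null sets and the true parameter is interior, then the maximum likelihood estimator given $Z_0$ is $\sqrt n$-consistent and asymptotically normal.*

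For a nonparametric class, fix $M\ge3$. Let $\Theta$ consist of the triples $\theta=(b,c,\lambda)$ in standard form for which $c$ and $\lambda$ are $M$-Lipschitz and all partial derivatives of $\varphi$ up to order three are bounded by $M$. We also require $p_0(x)\ge M^{-1}e^{-Mx^2}$ and $\mathbb E|Z_0|\le M$. Write $p_\theta(o\mid x)$ for the conditional density of $O$ given $Z_0=x$. We use a conditional version of the estimator of Yatracos (1985).

**Algorithm 1 (Minimum distance estimator).**

1. Choose a smallest set $\Theta_n\subset\Theta$ that approximates every $\theta\in\Theta$ within $n^{-1/4}$, uniformly on $[0,1]\times[-n^{1/4},n^{1/4}]$.
2. Let $\mathcal A$ consist of the sets $\{p_{\theta'}>p_{\theta''}\}$ with $\theta',\theta''\in\Theta_n$.
3. Choose $\hat\theta\in\Theta_n$ to minimize $\max_{A\in\mathcal A}\big|n^{-1}\sum_i\{1_A(O_i)-P_\theta(A\mid Z_{0,i})\}\big|$.
4. Return $\hat\beta=\beta_{\hat\theta}$ and $\hat\alpha=n^{-1}\sum_i\hat\beta(Z_{0,i})$.

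**Theorem 4 (Bounds on the minimax risk).** *Uniformly over $\theta\in\Theta$ and the stated baseline densities, Algorithm 1 satisfies*
$$\mathbb E\int|\hat\beta-\beta|\,p_0+\mathbb E|\hat\alpha-\alpha|\lesssim(\log n)^{-1/600}.$$
*For each of these two losses and all large $n$, every estimator has worst-case risk at least $\mathrm c(\log n)^{-2}$ over the same class. The constants depend only on $M$.*

The exponents do not match, and we have not optimized the upper one. The theorem shows that uniformly consistent estimation is possible and that the optimal rate is logarithmic.

## 6 Discussion

Under Conditions 1–3, a joint model with informative dropout does not owe its identification to the functional form chosen for the hazards. The exact censoring times supply information that would be lost if time were discretized. Restrictions on the hazards remain important for precision, as Theorems 3 and 4 show.

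Several limitations remain. First, non-collision is a one-dimensional notion, and the proof does not cover vector-valued markers. Second, the weights defining $D_N$ are centered at distance of order $\sqrt N$ from the target value. The formula therefore relies on the tails of the model, and we do not propose it as a numerical method. Third, the conclusions stop at the last visit and depend on a restriction on the volatility, neither of which can simply be dropped (Proposition 1). Finally, the sharp logarithmic exponent is open.

---

# Supplement

## S1 Auxiliary results and proofs

For a model in standard form, put
$$q=c+\lambda+\partial_t\varphi+\tfrac12\partial_x^2\varphi+\tfrac12(\partial_x\varphi)^2.$$
This function is bounded. Girsanov's theorem and Itô's formula give
$$P_{t,t'}g(x)=e^{-\varphi(t,x)}\,\mathbb E\Big[e^{-\int_t^{t'}q(u,\,x+B_{u-t})\,du}\,\big(e^{\varphi(t',\cdot)}g\big)(x+B_{t'-t})\Big].\tag{S1}$$
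The kernel of $P_{t,t'}$ therefore lies between two positive constant multiples of the $N(x,t'-t)$ density. By Duhamel's formula, $P_{t,t'}g$ is continuous in $x$ when $t<t'$ and $g$ is bounded and measurable.

### S1.1 Hermite functions and non-colliding particles

Let $\mathcal H=-\partial_y^2+y^2/4-1/2$ on $L^2(\mathbb R)$. Its orthonormal eigenfunctions are
$$h_j(y)=(j!\sqrt{2\pi})^{-1/2}\,\mathrm{He}_j(y)\,e^{-y^2/4},\qquad \mathcal Hh_j=jh_j.$$
Cramér's inequality gives $|h_j|\le1$. For $\mathbf y\in\mathbb R^\nu$, let $\Omega_\nu(\mathbf y)=(\nu!)^{-1/2}\det[h_{i-1}(y_l)]_{i,l=1}^\nu$. This is a positive multiple of $e^{-|\mathbf y|^2/4}\prod_{l<l'}(y_{l'}-y_l)$.

The function $\Omega_\nu^2$ is the eigenvalue density of the Gaussian unitary ensemble, a determinantal process with kernel $\sum_{j<\nu}h_j(y)h_j(y')$. We use two standard facts about it (Anderson, Guionnet and Zeitouni, 2010).

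* If $\psi$ is $L$-Lipschitz and $A=\sum_l\psi(y_l)$, then $\log\mathbb E e^{p(A-\mathbb EA)}\le p^2\nu L^2/2$ for all real $p$. This follows from Gaussian concentration and the Hoffman–Wielandt inequality.
* If $\mathcal N$ counts the points in a set, then $\log\mathbb Ee^{p\mathcal N}\le(e^p-1)\mathbb E\mathcal N$ for $p\ge0$. Indeed, Hadamard's inequality bounds the $j$th factorial moment of $\mathcal N$ by $(\mathbb E\mathcal N)^j$.

On the chamber $y_1<\dots<y_\nu$, the function $\Omega_\nu$ is the positive Dirichlet ground state of $\sum_l\mathcal H_{y_l}$, with eigenvalue $\nu(\nu-1)/2$. The associated Doob transform is Dyson's Ornstein–Uhlenbeck process. It is reversible, its particles never collide, and its invariant density is proportional to $\Omega_\nu^2$. Let $\mathbf Y$ be its stationary version.

Let $Q(s,y)$ and $\psi(y)$ be bounded and measurable, and let $w_i$ solve $\partial_sw_i=-(\mathcal H+Q)w_i$ with $w_i(0)=e^{-\psi}h_{i-1}$. The determinant of these solutions solves the $\nu$-particle equation in the chamber and vanishes on its boundary. The Feynman–Kac formula and reversibility give the following form of the Karlin–McGregor identity:
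$$\frac{\det[w_i(s,y_l)]}{\sqrt{\nu!}}=e^{-s\nu(\nu-1)/2}\,\Omega_\nu(\mathbf y)\,\mathbb E\Big[e^{-\sum_l\psi(Y_l(0))-\int_0^s\sum_lQ(u,Y_l(u))\,du}\;\Big|\;\mathbf Y(s)=\mathbf y\Big].\tag{S2}$$
The conditional expectation is extended symmetrically to $\mathbb R^\nu$.

**Lemma S1.** *Let $Q$ be bounded and measurable, $s_1\le1$, and $A=\int_0^{s_1}\sum_lQ(s,Y_l(s))\,ds$. For a universal constant $\mathrm C$,*
$$\log\mathbb Ee^{A-\mathbb EA}\le \mathrm C\|Q\|_\infty^2\log(2\nu).$$

*Proof.* Apply (S2) with $\psi=0$ and $-Q$ in place of $Q$. Let $\Psi(s)$ be its left side multiplied by $e^{s\nu(\nu-1)/2}$. Then $\mathbb Ee^A=\langle\Omega_\nu,\Psi(s_1)\rangle\le\|\Psi(s_1)\|$.

Let $\Pi$ be the orthogonal projection onto $h_0,\dots,h_{\nu-1}$, let $\Pi_s$ be that onto the span of the $w_i(s)$, and put $D=\Pi_s-\Pi$. Both projections have rank $\nu$, since $\Psi(s)\ne0$ by (S2). The energy identity gives, for almost every $s$,
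$$\frac{d}{ds}\log\|\Psi(s)\|=\operatorname{tr}(Q\Pi)+\operatorname{tr}(QD)-\operatorname{tr}(\mathcal HD).$$
The first term integrates to $\mathbb EA$. We control the second by the third, using the relative kinetic energy as in Frank, Lewin, Lieb and Seiringer (2013).

Because $\Pi_s$ is a projection, $\langle h_j,Dh_j\rangle$ equals $\|Dh_j\|^2$ for $j\ge\nu$ and $-\|Dh_j\|^2$ for $j<\nu$. Since $\operatorname{tr}D=0$,
$$\mathcal E:=\operatorname{tr}(\mathcal HD)=\sum_j|j-\nu+\tfrac12|\,\|Dh_j\|^2.$$
By Cauchy–Schwarz, $\sum_{j<2\nu}\|Dh_j\|\lesssim\{\mathcal E\log(2\nu)\}^{1/2}$. The restriction of $D$ to the span of $\{h_j:j\ge2\nu\}$ has rank at most $2\nu$ and squared Hilbert–Schmidt norm at most $\mathcal E/\nu$. Its trace norm is therefore at most $(2\mathcal E)^{1/2}$.

It follows that $|\operatorname{tr}(QD)|\lesssim\|Q\|_\infty\{\mathcal E\log(2\nu)\}^{1/2}$. Hence $\operatorname{tr}(QD)-\mathcal E\le\mathrm C\|Q\|_\infty^2\log(2\nu)$, and integration over $s$ finishes the proof. $\square$

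With $\rho$ and $\kappa$ as in (4), define
$$\Lambda=\frac{\kappa^3}{\rho},\qquad d_0=\frac{\kappa^2}{\rho},\qquad J(d)=\tfrac23\rho^{1/2}d^{3/2},\qquad \omega(2\rho+d)=e^{\kappa d-d^2/4}.$$
Here $J$ is defined for $d\ge0$ and $\omega$ on the whole line. Note that $\Lambda\sim N^{1/10}$ and $d_0\le N^{-1/10}$.

**Lemma S2.** *(a) For $\nu\le N+1$ and $d\ge0$, the expected number of points above $2\rho+d$ under $\Omega_\nu^2$ is at most $\mathrm CNe^{-2J(d)}$.*

*(b) $\int h_N\,\omega=\exp\{\Lambda/3+O(\log N)\}$.*

*Proof.* (a) For $j\le N$ we have $h_j''=V_jh_j$, where $V_j(y)=y^2/4-j-1/2$. This function increases on $[2\rho,\infty)$, and $V_j(2\rho+d)\ge\rho d$. On that half-line $h_j^2$ is convex and tends to zero. Thus $h_j$ has no zero there, and $p=-h_j'/h_j$ is nonnegative and satisfies $p'=p^2-V_j$.

If $p^2<V_j$ at some point, then $p'$ stays below a negative constant from that point on, contradicting $p\ge0$. Hence $p\ge V_j^{1/2}$, so $|h_j(2\rho+d)|\le e^{-J(d)}$. Integrate $\sum_{j<\nu}h_j^2$ and use $J(d+u)\ge J(d)+J(u)$.

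(b) Use $\int\mathrm{He}_N(y)e^{uy-y^2/2}dy=\sqrt{2\pi}\,u^Ne^{u^2/2}$ with $u=\rho+\kappa$. By Stirling's formula,
$$\log\int h_N\omega=\rho^2\log(1+\kappa/\rho)-\rho\kappa+\kappa^2/2+O(\log N).$$
Expand the logarithm and note that $\kappa^4/\rho^2\to0$. $\square$

### S1.2 The determinant formula

*Proof of Theorem 2.* All estimates are uniform over (3) and over $(t,x)\in\mathcal R_N$. Write $r_*=1+t$.

**Step 1: change of variables.** Let $r\in[1,2]$ be one plus the study time, and put
$$s=\tfrac12\log r,\qquad z(r,y)=a-vr+\sqrt r\,y,\qquad \Gamma(r,z)=r^{-1/2}e^{v(z-a)+v^2r/2-y^2/4}.$$
The substitution $u(r,z)=\Gamma(r,z)w(s,y)$ turns $\partial_ru=\frac12\partial_z^2u-qu$ into
$$\partial_sw=-(\mathcal H+Q)w,\qquad Q(s,y)=2r\,q\{r-1,z(r,y)\}.$$
The function $Q$ is bounded independently of $N$. By (4),
$$z(r,2\rho)=x-\frac{\rho(\sqrt r-\sqrt{r_*})^2}{\sqrt{r_*}}+\frac{\kappa(r_*-r)}{\sqrt{r_*}}.\tag{S3}$$
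In particular, $z(r_*,2\rho+d)=x+\sqrt{r_*}\,d$. At $r=r_*$, the factor $\Gamma$ is a constant multiple of $\omega(y)$.

**Step 2: a representation with known sign.** Let $\mathcal T_-$ be the propagator for $w$ from $r=1$ to $r=r_*$, and $\mathcal T_+$ that from $r=r_*$ to $r=2$. Put
$$\psi_-(y)=\varphi\{0,z(1,y)\},\qquad \psi_+(y)=-\varphi\{1,z(2,y)\},$$
$$\xi_i=\mathcal T_-(e^{-\psi_-}h_i),\qquad \zeta_j=\mathcal T_+^*(e^{-\psi_+}h_j).$$
At $r=1$, the function $\Gamma h_i$ is a polynomial of degree $i$ in $z$ times $e^{-(z-a)^2/2}$. At $r=2$, the function $h_j/\Gamma$ is a polynomial of degree $j$ times $e^{-vz}$. By (S1) and triangular row and column operations, $D_N(P_{0,t}g)$ is a positive constant times
$$\int \tilde g(y)\,\omega(y)\det\big[\langle\xi_i,\zeta_0\rangle,\dots,\langle\xi_i,\zeta_{N-1}\rangle,\xi_i(y)\big]_{i=0}^N\,dy,$$
where $\tilde g(y)=(e^{\varphi(t,\cdot)}g)\{z(r_*,y)\}$.

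By Andréief's identity, the last determinant equals
$$\frac1{N!}\int_{\mathbb R^N}\det[\xi_{i-1}(y_l)]_{i,l=1}^{N+1}\,\det[\zeta_{j-1}(y_l)]_{j,l=1}^{N}\,d\mathbf y,\qquad y_{N+1}=y.$$
Apply (S2) to both factors, reversing time for the second. This gives
$$D_N(P_{0,t}g)=\mathcal K\int\tilde g(y)\,F_-(\mathbf y,y)\,F_+(\mathbf y)\,d\mathfrak m,\tag{S4}$$
where
$$d\mathfrak m=\sqrt{N+1}\;\Omega_{N+1}(\mathbf y,y)\,\Omega_N(\mathbf y)\,\omega(y)\,d\mathbf y\,dy.$$
Here $F_\pm>0$ is a conditional expectation of $e^{-(A_\pm-\mathbb EA_\pm)}$. The variable $A_\pm$ is the sum of the $\psi_\pm$ term and the $Q$ integral in (S2), with $N+1$ particles for $A_-$ and $N$ for $A_+$.

The constant $\mathcal K>0$ does not depend on $g$. It collects the Hermite normalizations, $O(N)$ factors of size $e^{O(N)}$, the ground-state factors and $e^{-\mathbb EA_\pm}$. Hence $|\log\mathcal K|\lesssim N^2\log N$.

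The density of $\mathfrak m$ has the sign of $\prod_{l\le N}(y-y_l)$. It is therefore nonnegative on
$$\mathcal G=\{0\le y-2\rho\le10d_0,\ \max_{l\le N}y_l<y\}.$$
By orthonormality and Lemma S2(b), the total mass of $\mathfrak m$ is $\int h_N\omega=e^{\Lambda/3+o(\Lambda)}$.

**Step 3: the unknown coefficients contribute little.** We claim that, for each fixed real $p$,
$$\mathbb Ee^{p(A_\pm-\mathbb EA_\pm)}\le e^{o(\Lambda)}.\tag{S5}$$
By Hölder's inequality, it suffices to treat three parts of $A_\pm$ separately. For the $Q$ integral, Lemma S1 bounds the logarithm of the moment by $O(\log N)$.

Next write $\psi_\pm(y)=\psi_\pm\{y\wedge(2\rho+1)\}+\psi_\pm^{\mathrm{rem}}(y)$. By (S3) and the definition of $\mathcal R_N$,
$$z(r,y)\le-\mathrm cN^{12/25}\qquad\text{for }r\in\{1,2\},\ y\le2\rho+1.$$
By (3), the first summand is $O(N^{-12/25})$-Lipschitz. Its logarithmic moment is thus $O(N^{1/25})=o(\Lambda)$.

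The remainder is bounded by $2M\,1(y>2\rho+1)$. Its logarithmic moment tends to zero, by Lemma S2(a) and the bound on counts. This proves (S5).

Let $\|\cdot\|_p$ denote the $L^p$ norm under $\Omega_{N+1}^2$ or $\Omega_N^2$, as appropriate. Conditional Jensen's inequality now gives, for each fixed $p\ge1$,
$$\|F_\pm\|_p+\|1/F_\pm\|_p\le e^{o(\Lambda)}.\tag{S6}$$

**Step 4: two bounds for $\mathfrak m$.** Write $d=y-2\rho$. We show that, for all nonnegative $G_-(\mathbf y,y)$ and $G_+(\mathbf y)$,
$$\int_{\mathcal G^c}e^{2\ell|d|}G_-G_+\,d|\mathfrak m|\le e^{4\Lambda/27+o(\Lambda)}\|G_-\|_8\|G_+\|_8,\tag{S7}$$
$$\int G_-G_+\,d|\mathfrak m|\le e^{10\Lambda+o(\Lambda)}\|G_-\|_8\|G_+\|_8.\tag{S8}$$

Divide the space into slabs $d'\le d<d'+1/\kappa$, with $d'\in\mathbb Z/\kappa$. Let $S_-\subset\mathbb R^{N+1}$ and $S_+\subset\mathbb R^N$ have probabilities $p_-$ and $p_+$ under $\Omega_{N+1}^2$ and $\Omega_N^2$. By the Cauchy–Schwarz and Hölder inequalities, the integral of $1_{S_-}1_{S_+}G_-G_+$ against $|\mathfrak m|$ over one slab is at most
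$$\sqrt{N+1}\;e^{\kappa d'+1}\,(p_-p_+)^{3/8}\,\|G_-\|_8\|G_+\|_8.$$
We use this in three ways, omitting the two norms and fixed powers of $N$.

* For $d'<0$, impose no restriction. The bound is $e^{\kappa d'}$.
* For $d'\ge9d_0$, take $S_-=\{y\ge2\rho+d'\}$. By Lemma S2(a), the bound is $e^{\kappa d'-3J(d')/4}\le e^{-\kappa d'/2}$.
* For $0\le d'\le10d_0$, consider the part of the slab where $\max_ly_l\ge y$. Take the same $S_-$ and $S_+=\{\max_ly_l\ge2\rho+d'\}$. With $u=d'/d_0$, the bound is
$$e^{\kappa d'-3J(d')/2}=e^{\Lambda(u-u^{3/2})}\le e^{4\Lambda/27}.$$

These cases cover $\mathcal G^c$, because $1/\kappa\le d_0$. The first two give bounded geometric sums, even with the weight $e^{2\ell|d|}$, since $\kappa\to\infty$. The third has $O(\Lambda)$ terms. This proves (S7). Adding the unrestricted bounds for the slabs with $0\le d'\le10d_0$ proves (S8).

**Step 5: conclusion.** Taking $G_\pm=1$ in (S7) and using the total mass of $\mathfrak m$, we obtain $\mathfrak m(\mathcal G)\ge e^{\Lambda/3-o(\Lambda)}$.

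By Markov's inequality and (S6) with a large fixed $p$, the indicators of $\{F_\pm<e^{-\Lambda/20}\}$ have $L^8$ norm at most $e^{-11\Lambda}$ for large $N$. By (S8), these two sets have $|\mathfrak m|$-measure $o(1)$. Therefore
$$\int_{\mathcal G}F_-F_+\,d\mathfrak m\ge e^{\Lambda/3-\Lambda/10-o(\Lambda)}=e^{7\Lambda/30-o(\Lambda)}.$$
On the other hand, (S6) and (S7) give
$$\int_{\mathcal G^c}e^{2\ell|d|}F_-F_+\,d|\mathfrak m|\le e^{4\Lambda/27+o(\Lambda)}.$$
Since $\varphi$ is bounded, (S4) gives the lower bound on $D_N(P_{0,t}1)$. Divide (S4) by that quantity, and let $\pi^0$ and $\pi^1$ be the contributions of $\mathcal G$ and $\mathcal G^c$, transported by $z=x+\sqrt{r_*}\,d$. The remaining claims follow from $10\sqrt2<15$ and $7/30-4/27>1/20$. $\square$

### S1.3 Identification

In standard form, define for bounded measurable $f$
$$u_f(t,x)=P_{t,1}f(x),\qquad g_C(t,x)=P(X\le1,\Delta=0\mid X>t,Z_t=x).$$
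By (S1), Duhamel's formula and interior regularity for the heat equation with a bounded source, these functions lie in $W^{2,1}_{p,\mathrm{loc}}((0,1)\times\mathbb R)$ for every finite $p$. They and their first $x$-derivatives are continuous. With $\mathcal L=\partial_t+\frac12\partial_x^2+b\,\partial_x-c-\lambda$, we have almost everywhere
$$\mathcal Lu_f=0,\qquad \mathcal Lg_C=-c.\tag{S9}$$

**Lemma S3.** *If $e$ is continuous on $(0,1)\times\mathbb R$ and $e\,\partial_x(u_f/u_1)=0$ almost everywhere for every bounded measurable $f$, then $e=0$.*

*Proof.* Otherwise there are $t$ and $x\ne x'$ such that $u_f/u_1$ has the same value at $(t,x)$ and $(t,x')$ for all $f$. The kernels of $P_{t,1}$ from $x$ and $x'$ are then proportional. By the Gaussian bounds following (S1), their ratio is essentially unbounded, a contradiction. $\square$

*Proof of Theorem 1.* **Standard form.** Consider two models in standard form with the same observed law and a baseline law of full support. The functions
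$$P_{0,t}1,\qquad P_{0,t}u_f(t,\cdot)=P_{0,1}f,\qquad P_{0,t}g_C(t,\cdot)=P(t<X\le1,\Delta=0\mid Z_0=\cdot)$$
agree in the two models on a dense set, and hence everywhere by continuity. The functional $D_N$ is therefore common to both. By Theorem 2, so are $u_f$ and $g_C$.

Mark the second model by primes. Subtracting the two versions of (S9) gives
$$(b-b')\,\partial_xu_f=(c+\lambda-c'-\lambda')\,u_f.$$
Combining this with the case $f=1$ yields $(b-b')\partial_x(u_f/u_1)=0$. Lemma S3 gives $b=b'$. Since $u_1>0$, it follows that $c+\lambda=c'+\lambda'$ almost everywhere. The second equation in (S9) then gives $c=c'$, and hence $\lambda=\lambda'$, almost everywhere.

**Reduction to standard form.** Condition on $W$ and fix a window, rescaled to $[0,1]$. Among those at risk, the marker at its start has full support. This is Condition 3 for the first window. For later windows it follows from the positive transition density (S10) below.

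Put $S=\sigma^2\int_0^1e^{2\gamma u}du$ and $\bar m(t)=\int_0^te^{\gamma u}m(u)\,du$. Define a new clock and marker by
$$s(t)=\frac{\sigma^2}{S}\int_0^te^{2\gamma u}du,\qquad Z_{s(t)}=S^{-1/2}\{e^{\gamma t}R_t-\bar m(t)\}.$$
This gives standard form, with $\varphi$ equal to $\sigma^{-2}\bar\varphi$ in the new coordinates and with the hazards divided by $s'(t)$. The new time derivative of $\varphi$ is bounded because $(1+|x|)\partial_x\bar\varphi$ is bounded. By (S1), the subdensity of $R_1$ on $\{X>1\}$ given $R_0=x$ is
$$p(x,y)=\exp\Big[-\frac{\{e^\gamma y-\bar m(1)-x\}^2}{2S}+O(1)\Big],\tag{S10}$$
uniformly in $(x,y)$.

Now take two models with the same observed law, and let $\chi=\Phi'\circ\Phi^{-1}$, where the prime again marks the second model. The likelihood ratio between two starting points does not depend on the scale of the endpoint. For fixed $x_1\ne x_2$, (S10) therefore gives
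$$\frac{e^\gamma}{S}(x_1-x_2)\,y=\frac{e^{\gamma'}}{S'}\{\chi(x_1)-\chi(x_2)\}\,\chi(y)+O(1)$$
for almost all $y$, and then for all $y$ by continuity. Divide by $y$ and let $y\to\infty$. All difference quotients of $\chi$ are equal, so $\chi$ is affine. Condition 2 is invariant under increasing affine maps, and we may thus take $\Phi'=\Phi$.

The two quadratic polynomials in (S10) now differ by a bounded function. Hence $S$, $\gamma$ and $\bar m(1)$ agree, and so does $\sigma$. The clock and the transformations at the two visits are consequently the same in both models. Their standard forms have the same observed law, and so have the same coefficients.

This identifies, for each window and all $t\in(t_k,t_{k+1}]$,
$$P(T>t\mid T>t_k,W,L_{t_k})\quad\text{and}\quad P(T>t_{k+1},\,L_{t_{k+1}}\in\cdot\mid T>t_k,W,L_{t_k}).$$
By the Markov property, composing these kernels gives $\beta$. Averaging over $(W,L_0)$ with $\varsigma=1$ gives $\alpha$. $\square$

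*Proof of Corollary 1.* Add a common constant to make $q$ and $q'$ nonnegative, and regard them as event hazards with $\varphi=c=0$. The functional $D_N$ is common to the two models. By Theorem 2,
$$D_N(P_{0,1}f)/D_N(P_{0,1}1)\to (u_f/u_1)(t,x).$$
Thus $H=u_f/u_1$ is also common to them. It solves $\partial_tH+\frac12\partial_x^2H+(\partial_x\log u_1)\,\partial_xH=0$, as well as the same equation with $u_1'$. By Lemma S3, $\log(u_1/u_1')$ depends only on $t$. By (S9), its derivative is $q-q'$. It vanishes at $t=0$ and $t=1$, which gives the integral condition. $\square$

*Proof of Proposition 1.* Let $L_0$ be standard normal. For part 2, use Section 3 with $\vartheta(t)=\sigma^2t$ and two different values of $\sigma$. For part 3, use $\vartheta(t)=t$ and $\vartheta(t)=(t+t^2)/2$. In each case the available data have the same law by (1), while the values of $\alpha$ differ for small $\epsilon\neq0$ by (2).

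For part 1, let $\psi\ge0$ be smooth, nonzero and compactly supported in $(0,1)\times\mathbb R$. For small $\epsilon$, put
$$e^\varphi=1+\epsilon\psi,\qquad \lambda=e^{-\varphi},\qquad c=2-\lambda-\epsilon e^{-\varphi}(\partial_t\psi+\tfrac12\partial_x^2\psi).$$
Then $q=2$. By (S1), neither $P_{0,1}$ nor the event subdensity $P_{0,t}\lambda(t,\cdot)=e^{-2t}$ depends on $\epsilon$. The total probability of censoring given $L_0$ is therefore also free of $\epsilon$.

Applying (S1) without censoring gives $\alpha=\mathbb E\exp\int_0^1\{c(t,L_0+B_t)-2\}\,dt$. We have $c=1+\epsilon(\psi-\partial_t\psi-\frac12\partial_x^2\psi)+O(\epsilon^2)$. By Itô's formula, the derivative of $\alpha$ at $\epsilon=0$ is $e^{-1}\mathbb E\int_0^1\psi(t,L_0+B_t)\,dt>0$. $\square$

### S1.4 Information

*Proof of Theorem 3.* Take Brownian motion with unit hazards as a reference model. The likelihood of the path stopped at $X\wedge1$ is
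$$\exp\Big\{\varphi(X\wedge1,Z_{X\wedge1})-\varphi(0,Z_0)-\int_0^{X\wedge1}(q-2)\,dt\Big\},$$
multiplied by the relevant hazard if $X\le1$. The observed likelihood is its conditional expectation. It is bounded above and below and has bounded derivatives in $\epsilon$ of every order.

Let a dot denote differentiation at $\epsilon=0$. If the information vanishes, so does the observed score. Fix $(t,x)$, and let $g$ be $u_f(t,\cdot)$ or $g_C(t,\cdot)$. Every determinant entry on the left of (5) then has derivative zero. Since $\pi$ has mass one for each $\epsilon$,
$$\int\dot g\,d\pi=-\int\{g(z)-g(x)\}\,\dot\pi(dz).\tag{S11}$$

We show that the right side tends to zero. The variables $\dot A_\pm$ have the same form as $A_\pm$, so they satisfy (S5). Fix $\eta>0$ and split according to whether $|\dot A_\pm-\mathbb E\dot A_\pm|\le\eta\Lambda$. By (S5) with a large fixed $p$ and Hölder's inequality, for large $N$,
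$$|\dot F_\pm|\le\eta\Lambda F_\pm+F_\pm^{\mathrm{rem}},\qquad \|F_\pm^{\mathrm{rem}}\|_8\le e^{-11\Lambda}.$$
The remainder terms have negligible total mass by (S8). Differentiate the normalized measure from (S4), in which $\mathcal K$ cancels, and use the two bounds of Step 5. This gives
$$\int(|z-x|\wedge1)\,|\dot\pi|(dz)\lesssim(1+\eta\Lambda)N^{-1/10}+o(1)\lesssim\eta+o(1).$$
The function $g$ is bounded and locally Lipschitz, and $\eta$ is arbitrary. Hence the right side of (S11) tends to zero.

By (S1), $u_f$ and $g_C$ are differentiable in $\epsilon$ in the supremum norm. Thus $\dot g$ is bounded and continuous, and the left side of (S11) tends to $\dot g(x)$. We conclude that $\dot u_f=\dot g_C=0$.

Differentiating (S9) in the sense of distributions gives $\dot b\,\partial_xu_f=(\dot c+\dot\lambda)u_f$. As in the proof of Theorem 1, Lemma S3 yields $\dot b=0$ and $\dot c+\dot\lambda=0$. The equation for $g_C$ then yields $\dot c=0$.

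In the affine family, the information matrix is therefore nonsingular, and the parameter is identified by the proof of Theorem 1. Compactness and the bounded likelihood derivatives give consistency of the maximum likelihood estimator. They also give differentiability in quadratic mean and a Lipschitz log-likelihood. These properties and nonsingular information imply asymptotic normality at an interior point (van der Vaart, 1998, Theorem 5.39). $\square$

### S1.5 Risk bounds

Let $\mathsf d_x(\theta,\theta')$ be the total variation distance between the observed laws given $Z_0=x$, and put $\mathsf d=\int\mathsf d_x\,p_0(x)\,dx$. Girsanov's theorem, Pinsker's inequality and a coupling of the exit times give
$$\mathsf d(\theta,\theta')+\int|\beta_\theta-\beta_{\theta'}|\,p_0\lesssim\Big\{\mathbb E\int_0^1(b-b')^2dt\Big\}^{1/2}+\mathbb E\int_0^1(|c-c'|+|\lambda-\lambda'|)\,dt.\tag{S12}$$
The coefficients are evaluated along the unstopped marker under $\theta$, for which $\sup_t\mathbb E|Z_t|\lesssim1$.

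**Lemma S4.** *If $\theta,\theta'\in\Theta$ and $\mathsf d(\theta,\theta')\le\varepsilon\le1/2$, then $\int|\beta_\theta-\beta_{\theta'}|\,p_0\lesssim\{\log(1/\varepsilon)\}^{-1/600}$.*

*Proof.* We may assume that $\varepsilon$ is small. Put $N=\lfloor\{\log(1/\varepsilon)\}^{1/3}\rfloor$ and take $(t,x)\in\mathcal R_N$. Splitting the integral at $z^2=\log(1/\varepsilon)/(2M)$ and using the lower bound on $p_0$ gives
$$\int e^{-z^2/4}\,\mathsf d_z^{1/2}\,dz\lesssim\varepsilon^{\mathrm c}.$$

Every determinant entry used below has the form $\mu_i(\mathbb E[H\mid Z_0=\cdot])$. Here $H$ is a function of $O$, the same for both models, with $|H|\le\exp(\mathrm CN\log N+\mathrm C\sqrt N|Z_1|)$. Since $|a|\lesssim\sqrt N$ and the drift is bounded, each entry has absolute value at most $e^{\mathrm CN\log N}$. By Cauchy–Schwarz, its values in the two models differ by at most $e^{\mathrm CN\log N}\varepsilon^{\mathrm c}$.

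Expand the determinants and use the lower bound on the denominator in Theorem 2. The two ratios (5) then differ by at most
$$e^{\mathrm CN^2\log N}\varepsilon^{\mathrm c}\le e^{-\mathrm cN^3/2}.\tag{S13}$$

First take $H=N\,1(t<X\le t+1/N,\Delta=0)$. Its conditional mean is $P_{0,t}g$, where $g=c(t,\cdot)+O(N^{-1/2})$ uniformly. Theorem 2, (S13) and the same argument for events give
$$|c-c'|+|\lambda-\lambda'|\lesssim N^{-1/10}\quad\text{on }\mathcal R_N.$$

Next take $H=1(X>1)e^{\ell Z_1}$, and put $u(t,\cdot)=P_{t,1}e^{\ell\,\cdot}$. Both $q$ and $\varphi$ are uniformly Lipschitz in $x$. By (S1), $|\partial_x\log u-\ell|\le\mathrm C_0$ with $\mathrm C_0$ independent of $\ell$. Choose $\ell=\mathrm C_0+1$, so that $\partial_xu\asymp u\asymp e^{\ell x}$. Theorem 2 and (S13) give $|u-u'|\lesssim N^{-1/10}e^{\ell x}$ on $\mathcal R_N$.

The backward equations for $u$ and $u'$ imply
$$(b-b')\,\partial_xu=(c+\lambda-c'-\lambda')\,u-\mathcal L'(u-u').$$
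Integrate against a nonnegative mollifier of radius $\delta=N^{-1/30}$ supported in $\mathcal R_N$, and integrate the last term by parts. Since $b$ and $b'$ are Lipschitz, at the center of the mollifier we obtain
$$|b-b'|\lesssim\delta+N^{-1/10}\delta^{-2}\lesssim N^{-1/30}.$$
The expected time that $(t,Z_t)$ spends outside the set of such centers is $O(N^{-1/100})$. The right side of (S12) is therefore $O(N^{-1/200})$. $\square$

*Proof of Theorem 4.* **Upper bound.** The entropy bound for Lipschitz functions of two variables gives $\log|\Theta_n|\lesssim n^{3/4}$. By (S12), some $\theta^\circ\in\Theta_n$ satisfies $\mathsf d(\theta,\theta^\circ)\lesssim n^{-1/8}$.

Let $e_n$ be the largest deviation of the averages in Algorithm 1 from their expectations, over $\Theta_n\times\mathcal A$. Hoeffding's inequality gives $\mathbb Ee_n\lesssim n^{-1/8}$. The distance $\mathsf d(\hat\theta,\theta^\circ)$ is attained on a set in $\mathcal A$. The minimizing property of $\hat\theta$ therefore gives
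$$\mathsf d(\hat\theta,\theta)\le3\,\mathsf d(\theta,\theta^\circ)+2e_n.$$
By Markov's inequality, $\mathsf d(\hat\theta,\theta)\le n^{-1/16}$ except with probability $O(n^{-1/16})$. Lemma S4 gives the bound for $\hat\beta$. Hoeffding's inequality over $\Theta_n$ also gives $\mathbb E|\hat\alpha-\int\hat\beta\,p_0|\lesssim n^{-1/8}$, which proves the bound for $\hat\alpha$.

**Lower bound.** Let $Z_0$ be standard normal and $b=0$. Compare $c=\lambda=1$ with $c=1+\psi$ and $\lambda=1-\psi$, where
$$\psi(t,x)=\varpi^{-1}(t-\tfrac12)_+\cos(\varpi x),\qquad \varpi^2=8\log n.$$
Both models belong to the class and have the same $P_{0,1}$. Their exit subdensities differ by at most $e^{-\varpi^2/4}=n^{-2}$. The laws of the two samples are thus at total variation distance $O(1/n)$.

Put $I=\int_0^1\psi(t,Z_t)\,dt$. Uniformly in $x$, we have $|\mathbb E_xI|\le n^{-2}$ and, for $t,t'\ge1/2$,
$$\mathbb E_x\{\cos(\varpi Z_t)\cos(\varpi Z_{t'})\}=\tfrac12e^{-\varpi^2|t-t'|/2}+O(e^{-\varpi^2}).$$
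Hence $\mathbb E_xI^2\asymp\varpi^{-4}$. Since $|I|\le1$, we have $e^I\ge1+I+I^2/3$. For large $n$ and every $x$, the two values of $\beta(x)$ therefore differ by
$$e^{-1}(\mathbb E_xe^I-1)\ge\mathrm c(\log n)^{-2}.$$
The same separation holds for $\alpha$. Le Cam's two-point argument proves both lower bounds. $\square$
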